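\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\name}{\textsc{psg\_leco}}

\title{The Price of the Step-Size Safeguards in a Projected Stochastic Gradient Method for Nonconvex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A projected stochastic gradient method is analyzed in which the step-size may depend arbitrarily on the past, provided that it stays between two safeguards with ratio $R$. The known bounds on its long-run stationarity error grow linearly with $R$. We show that, on every fixed problem with a uniformly continuous Hessian, the growth is only logarithmic in the limit of small steps, and we determine the worst-case factor up to an additive error $1/(8R^2)$. Convexity, coercivity and nondegeneracy are not assumed. For the retarded Barzilai-Borwein rule the dependence on $R$ disappears in this limit, if the projected mini-batch gradients stay away from zero. These limits are not uniform in the problem: at every sufficiently small step scale there is a problem on which the same rule attains the linear bound up to an absolute constant.
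\end{abstract}

\section{Introduction}\label{sec:intro}
Let $f_1,\ldots,f_N:\R^n\to\R$ be continuously differentiable, let $A\in\R^{m\times n}$ have rank $m<n$, and let $b\in\R^m$. This paper is concerned with the possibly nonconvex problem
\begin{equation}\label{problem}
\min_{x\in S} f(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad S=\{x\in\R^n \mid Ax=b\}.
\end{equation}

Adaptive step-sizes for stochastic gradient methods are often made amenable to analysis by clipping them to an interval. In the method \name\ of Krklec Jerinki\'c, Morini and Yousefi \cite{KMY}, the step-size is a scale $\alpha$ times a number in $[\delta_\ell,\delta_u]$. That number can be selected in any way, as long as it is known before the mini-batch is drawn. Let $d(x)=\pi_S(x-\nabla f(x))-x$ be the optimality measure, $L$ a Lipschitz constant of $\nabla f$, and $\nu$ a bound on the variance of the stochastic gradients. We call
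\begin{equation}\label{floor}
\Phi=\frac{1}{\alpha\delta_uL\nu}\,\limsup_{K\to\infty}\frac1K\sum_{k=0}^{K-1}\E\big[\|d(x_k)\|^2\big]
\end{equation}
the \emph{noise floor} of a run, and we set $R=\delta_u/\delta_\ell>1$.

In this notation, \cite[Theorem 3]{KMY} gives $\Phi\le 4R$ for $\alpha\le\delta_\ell/(2L\delta_u^2)$. If the longest admissible step is always taken, the usual descent argument gives $\Phi\le 1/(2-\alpha\delta_uL)$, which is about $1/2$. Thus the theory charges a factor of order $R$ for the permission to take \emph{shorter} steps, and $R=10^5$ in the experiments of \cite{KMY}. We ask how much of this factor is real, both for an arbitrary rule and for the Barzilai-Borwein strategy \textbf{S1} used in \cite{KMY}.

The answer depends on whether the problem or the scale $\alpha$ is fixed first.
\begin{itemize}
\item On a fixed problem with a uniformly continuous Hessian, every rule satisfies $\limsup_{\alpha\to0}\Phi\le\Lambda(R)+1/(8R^2)$. Here $\Lambda(R)$ is the explicit constant \eqref{Lambda}, and
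\begin{equation}\label{asym}
\Lambda(R)=\ln R-\tfrac32\ln\ln R-1-\tfrac12\ln\pi+o(1),\qquad R\to\infty.
\end{equation}
No bound below $\Lambda(R)$ is valid (Theorems \ref{th:upper} and \ref{th:lower}). For $R=10^5$, the value $4\cdot10^5$ is replaced by about $7.0$.
\item On a fixed smooth problem whose projected mini-batch gradients stay away from zero near stationarity, \textbf{S1} satisfies $\limsup_{\alpha\to0}\Phi\le1/2$ (Theorem \ref{th:bb}).
\item For $R\ge2$ and every small fixed $\alpha$, there is a problem of the latter kind on which \textbf{S1} has $\Phi\ge R/2000$ (Theorem \ref{th:ratchet}).
\end{itemize}

\textbf{Outline of the paper.} The method is recalled in \S\ref{sec:method}. Arbitrary rules are analyzed in \S\ref{sec:analysis} and the strategy \textbf{S1} in \S\ref{sec:bb}. Earlier results and borrowed ideas are discussed in \S\ref{sec:related}, and \S\ref{sec:con} lists what remains open.

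\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\pi_S$ for the orthogonal projection onto $S$, and $[x]_i$ for the $i$-th entry of $x$. The modulus of continuity of a map $\varphi$ is $\omega(\varphi,s)=\sup_{\|w-w'\|\le s}\|\varphi(w)-\varphi(w')\|$. For random variables $Y_k$ we put $\langle Y_k\rangle_K=\frac1K\sum_{k<K}\E[Y_k]$.

\section{Description of the method}\label{sec:method}
Algorithm \ref{alg} is \name\ with a constant scale $\alpha$. It uses the clipping map $\pi_\delta(\cdot)=\max\{\delta_\ell,\min\{\cdot,\delta_u\}\}$. The projection is exact when $\eta_k=\mu_k=0$.

\begin{algorithm}[h]
\caption{\name\ \cite{KMY} with constant $\alpha$}\label{alg}
\begin{algorithmic}[1]
\State Data: $x_0\in\R^n$, $\alpha>0$, $0<\delta_\ell<\delta_u$, nonnegative $\{\eta_k\}$, $\{\mu_k\}$, and $\Delta_0\in[\alpha\delta_\ell,\alpha\delta_u]$.
\For{$k=0,1,\ldots$}
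\State Split $\{1,\ldots,N\}$ into mini-batches $\mathcal N_k^1,\ldots,\mathcal N_k^r$ and draw $i_k$ uniformly from $\{1,\ldots,r\}$.
\State Put $g_k=\frac rN\sum_{j\in\mathcal N_k^{i_k}}\nabla f_j(x_k)$.
\State Put $x_{k+1}=x_k-\Delta_kg_k-A^T\lambda_k$, with $\lambda_k$ such that $\|Ax_{k+1}-b\|\le\eta_k\|Ax_k-b\|+\mu_k$.
\State Select $\delta_k$ and put $\Delta_{k+1}=\alpha\,\pi_\delta(\delta_k)$.
\EndFor
\end{algorithmic}
\end{algorithm}

Let $\F_k$ be the $\sigma$-algebra of everything that precedes the draw of $i_k$, so that $x_k$ and $\Delta_k$ are $\F_k$-measurable. A \emph{run} is the process generated by any choice of the deterministic data, the partitions, the vectors $\lambda_k$ and the rule for $\delta_k$.

The strategy \textbf{S1} of \cite{KMY} keeps the partition fixed and uses retarded Barzilai-Borwein steps \cite{BB,FMMR}. Write $f^{(i)}=\frac rN\sum_{j\in\mathcal N^i}f_j$ and fix a period $C\ge1$. If $k$ is a positive multiple of $C$, then
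\begin{equation}\label{S1}
\delta_k=\left|\frac{d_{k-1}^Td_{k-1}}{d_{k-1}^Tz_{k-1}}\right|,\qquad d_l=x_{l+1}-x_l,\qquad z_l=\nabla f^{(i_l)}(x_{l+1})-\nabla f^{(i_l)}(x_l),
\end{equation}
where we let $\delta_k=\delta_u$ if the denominator vanishes. Otherwise $\delta_k=\delta_{k-1}$, with $\delta_0$ arbitrary. Hence, for $k>C$, the step-size $\Delta_k$ is computed from $(d_l,z_l)$ for a deterministic index $l=l(k)\in[k-C-1,k-2]$.

\section{Theoretical Analysis}\label{sec:analysis}
The following assumptions are in force throughout. They are implied by those of \cite{KMY}.

\begin{assumption}\label{A1}
The function $f$ is bounded from below and $\nabla f$ is $L$-Lipschitz on $\R^n$.
\end{assumption}
\begin{assumption}\label{A2}
There is $\eta<1$ such that $\eta_k\le\eta$ for all $k$, and $\mu_k\to0$.
\end{assumption}
\begin{assumption}\label{A3}
There is $\nu>0$ such that $\E[\|g_k-\nabla f(x_k)\|^2\mid\F_k]\le\nu$ for all $k$.
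\end{assumption}

We first rescale the iteration. We then show that its long-run statistics are, in the limit, a mixture of those of convex quadratic problems. Finally, we compare every such quadratic problem with a scalar one.

Let $p=n-m$, let the columns of $Z\in\R^{n\times p}$ be an orthonormal basis of $\ker A$, and let $D=A^T(AA^T)^{-1}$, so that $\pi_S(x)=Db+ZZ^Tx$. Define
\[
\tau=\alpha\delta_uL,\qquad h=\sqrt{\frac{\alpha\delta_u\nu}{L}},\qquad F(w)=\frac{f(Db+hZw)}{Lh^2},
\]
\[
w_k=\frac{Z^Tx_k}{h},\qquad G_k=\nabla F(w_k),\qquad \theta_k=\frac{\Delta_k}{\alpha\delta_u},\qquad \xi_k=\frac{Z^T(g_k-\nabla f(x_k))}{\sqrt\nu},
\]
and $\Sigma_k=\E[\xi_k\xi_k^T\mid\F_k]$. Then $F$ is bounded from below, $\nabla F$ is $1$-Lipschitz, $\theta_k\in[1/R,1]$, and $Lh=\sqrt{\tau\nu}$. For $V\in C^2(\R^p)$ we set
\[
\LL_kV=-\theta_kG_k^T\nabla V(w_k)+\tfrac12\theta_k^2\tr\big(\nabla^2V(w_k)\Sigma_k\big).
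\]

\begin{lemma}\label{lem:scale}
For every run there is a deterministic sequence $\rho_k\to0$ such that $\|x_k-\pi_S(x_k)\|\le h\rho_k$. Moreover:
\begin{description}
\item[a)] $\E[\xi_k\mid\F_k]=0$, $\tr\Sigma_k\le1$, $\|\xi_k\|^2\le r$, and
\begin{equation}\label{rec}
w_{k+1}=w_k-\tau\theta_k(G_k+\zeta_k)-\sqrt\tau\,\theta_k\xi_k,
\end{equation}
where $\zeta_k$ is $\F_k$-measurable and $\|\zeta_k\|\le\rho_k$.
\item[b)] $\Phi=\limsup_{K\to\infty}\langle\|G_k\|^2\rangle_K$.
\item[c)] If $\tau\le1$, $V\in C^2(\R^p)$ and $\|\nabla^2V\|\le B$, then
\begin{multline}\label{ito}
\left|\langle\LL_kV\rangle_K-\frac{\E[V(w_K)]-V(w_0)}{\tau K}\right|\le\tfrac12\omega(\nabla^2V,\sqrt{\tau r})+\langle\rho_k\|\nabla V(w_k)\|\rangle_K\\
+2B\sqrt\tau\,\langle1+\|G_k\|^2+\rho_k^2\rangle_K.
\end{multline}
\end{description}
\end{lemma}
\begin{proof}
We have $x_k-\pi_S(x_k)=D(Ax_k-b)$ and $\|Ax_k-b\|\le\eta^k\|Ax_0-b\|+\sum_{i<k}\eta^{k-1-i}\mu_i$. The last bound tends to zero, which gives $\rho_k$.

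a) Given $\F_k$, the vector $\xi_k$ takes $r$ equally likely values, with mean zero and mean square at most $1$. This proves the first three claims. Since $Z^TA^T=0$, equation \eqref{rec} holds with $\zeta_k=Z^T(\nabla f(x_k)-\nabla f(\pi_S(x_k)))/(Lh)$. In particular, each $w_k$ is a bounded random vector.

b) From $d(x_k)=-ZZ^T\nabla f(x_k)-(x_k-\pi_S(x_k))$ we get $\big|\|d(x_k)\|/(Lh)-\|G_k\|\big|\le2\rho_k$. The claim follows from Minkowski's inequality.

c) Put $w'=w_k-\sqrt\tau\theta_k\xi_k$ and $u=G_k+\zeta_k$. Taylor's formula gives
\begin{align*}
\big|\E[V(w')\mid\F_k]-V(w_k)-\tfrac\tau2\theta_k^2\tr(\nabla^2V(w_k)\Sigma_k)\big|&\le\tfrac\tau2\,\omega(\nabla^2V,\sqrt{\tau r}),\\
\big|V(w_{k+1})-V(w')+\tau\theta_ku^T\nabla V(w_k)\big|&\le B\tau\|u\|\big(\sqrt\tau\|\xi_k\|+\tfrac\tau2\|u\|\big).
\end{align*}
The conditional mean of the last right-hand side is at most $B\tau^{3/2}(1+\|u\|^2)$. Use $\|u\|^2\le2\|G_k\|^2+2\rho_k^2$, take expectations, sum over $k<K$ and divide by $\tau K$.
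\end{proof}

The next lemma removes the nonconvexity. Its main point is that the convex directions of the local quadratic model dissipate all the increase of $f$ caused by the noise. Nothing is left over for flat directions or for rare excursions with a large gradient. The auxiliary functions $\beta_j$ are needed only in \S\ref{sec:bb}; until then we take $\beta_j\equiv1$.

\begin{lemma}\label{lem:limit}
Consider a sequence of runs, indexed by $j$, with the same $p,r,R$ but possibly on different problems. Suppose that $F_j\in C^2$, $\tau_j\to0$ and $\omega(\nabla^2F_j,1)\to0$. Let $\beta_j:\R^p\to[1/R,1]$ be continuous with $\omega(\beta_j,1)\to0$. Then there are integers $K_j$, which can be taken larger than any prescribed ones, with the following property. If $k$ is uniform on $\{0,\ldots,K_j-1\}$ and independent of the $j$-th run, then along a subsequence
\[
X_j=\big(G_k,\nabla^2F_j(w_k),\beta_j(w_k),\Sigma_k,\theta_k\big)
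\]
converges in distribution to some $(\gamma,H,\beta,\Sigma,\theta)$. With $\E'=\E[\,\cdot\mid H,\beta]$, the limit satisfies:
\begin{description}
\item[a)] For almost every $(H,\beta)$, we have $\E'[\|\gamma\|^2]<\infty$ and, for all $\psi\in C^2(\R^p)$ with bounded Hessian,
\begin{equation}\label{stat}
\E'\big[\theta\,\gamma^TH\nabla\psi(\gamma)\big]=\tfrac12\E'\big[\theta^2\tr(H\nabla^2\psi(\gamma)H\Sigma)\big].
\end{equation}
\item[b)] Almost surely, $\gamma$ lies in the span of the eigenvectors of $H$ with positive eigenvalues, and $\E'[\theta\|\gamma\|^2]\le\frac12\E'[\theta^2]$.
\item[c)] $\Phi_j\to\E[\|\gamma\|^2]$ along the subsequence.
\end{description}
\end{lemma}
\begin{proof}
For $\tau_jr\le1$, inequality \eqref{ito} with $V=F_j$ and $B=1$ yields
\begin{multline}\label{energy}
\langle\theta_k\|G_k\|^2\rangle_K\le\tfrac12\langle\theta_k^2\tr(\nabla^2F_j(w_k)\Sigma_k)\rangle_K+\frac{F_j(w_0)-\inf F_j}{\tau_jK}+\tfrac12\omega(\nabla^2F_j,1)\\
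+\langle\rho_k^2\rangle_K^{1/2}\langle\|G_k\|^2\rangle_K^{1/2}+2\sqrt{\tau_j}\,\langle1+\|G_k\|^2+\rho_k^2\rangle_K.
\end{multline}
The trace is at most $1$ and $\theta_k\ge1/R$, so $\limsup_j\Phi_j\le R/2$. Choose $K_j$, as large as desired, so that
\[
\langle\|G_k\|^2\rangle_{K_j}-\Phi_j\to0,\qquad\langle\rho_k^2\rangle_{K_j}\to0,\qquad\frac{1+F_j(w_0)-\inf F_j}{\tau_jK_j}\to0.
\]
The first component of $X_j$ has bounded second moments and the others lie in a fixed compact set. Hence a subsequence converges in distribution, and $\E[\|\gamma\|^2]<\infty$. Along it, \eqref{energy} gives
\begin{equation}\label{energy2}
\limsup_j\,\langle\theta_k\|G_k\|^2\rangle_{K_j}\le\tfrac12\E[\theta^2\tr(H\Sigma)].
\end{equation}

a) Let a tilde denote convolution with a fixed even $C^\infty$ probability density supported in the unit ball. Then
\[
\|\nabla\widetilde F_j-\nabla F_j\|\le\omega(\nabla^2F_j,1),\quad\|\nabla^2\widetilde F_j-\nabla^2F_j\|\le\omega(\nabla^2F_j,1),\quad|\widetilde\beta_j-\beta_j|\le\omega(\beta_j,1),
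\]
where the first bound uses that the density is even. The derivatives of the density integrate to zero, so every derivative of $\nabla^2\widetilde F_j$ and of $\widetilde\beta_j$ tends to zero uniformly.

Take $\psi\in C_c^\infty(\R^p)$ and a polynomial $\varphi$, and put $V_j=\psi(\nabla\widetilde F_j)\,\varphi(\nabla^2\widetilde F_j,\widetilde\beta_j)$. By the chain rule, $V_j$ and its derivatives up to order three are bounded independently of $j$. Moreover, uniformly on $\R^p$,
\begin{align*}
\nabla V_j&=\varphi(\nabla^2F_j,\beta_j)\,\nabla^2F_j\,\nabla\psi(\nabla F_j)+o(1),\\
\nabla^2V_j&=\varphi(\nabla^2F_j,\beta_j)\,\nabla^2F_j\,\nabla^2\psi(\nabla F_j)\,\nabla^2F_j+o(1).
\end{align*}
Inequality \eqref{ito} gives $\langle\LL_kV_j\rangle_{K_j}\to0$. Since $\langle\|G_k\|\rangle_{K_j}$ is bounded, the $o(1)$ terms do not contribute. What remains is the mean of a bounded continuous function of $X_j$, and therefore
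\[
\E\Big[\varphi(H,\beta)\Big(-\theta\gamma^TH\nabla\psi(\gamma)+\tfrac12\theta^2\tr(H\nabla^2\psi(\gamma)H\Sigma)\Big)\Big]=0.
\]
As $\varphi$ is arbitrary and $(H,\beta)$ is bounded, \eqref{stat} holds almost surely for this $\psi$. A countable dense family of functions $\psi$ gives one null set outside which it holds for all $\psi\in C_c^2$. For $\psi$ with bounded Hessian, apply it to $\psi\,\chi(\cdot/M)$, where $\chi\in C_c^\infty$ equals $1$ near $0$, and let $M\to\infty$. The integrands are dominated by a multiple of $1+\|\gamma\|^2$.

b), c) Fix $(H,\beta)$ as in a), and let $u$ be a unit eigenvector of $H$ with eigenvalue $\lambda>0$. The choice $\psi(\gamma)=(u^T\gamma)^2/2$ gives $\E'[\theta(u^T\gamma)^2]=\frac\lambda2\E'[\theta^2u^T\Sigma u]$. Let $\Pi$ be the orthogonal projector onto the span of these eigenvectors. Summing over an orthonormal eigenbasis of that span, we find
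\begin{equation}\label{diss}
\E'[\theta\|\Pi\gamma\|^2]=\tfrac12\E'[\theta^2\tr(H\Pi\Sigma)]\ge\tfrac12\E'[\theta^2\tr(H\Sigma)].
\end{equation}
By \eqref{energy2}, \eqref{diss} and Fatou's lemma,
\[
\limsup_j\,\langle\theta_k\|G_k\|^2\rangle_{K_j}\le\E[\theta\|\Pi\gamma\|^2]\le\E[\theta\|\gamma\|^2]\le\liminf_j\,\langle\theta_k\|G_k\|^2\rangle_{K_j}.
\]
Equality holds throughout. Thus $\gamma=\Pi\gamma$ almost surely, and b) follows from \eqref{diss} and $\tr(H\Pi\Sigma)\le1$.

The nonnegative variables $\theta_k\|G_k\|^2$ converge in distribution, and their means converge to the mean of the limit. Hence they are uniformly integrable. So are the variables $\|G_k\|^2\le R\theta_k\|G_k\|^2$, which proves c).
\end{proof}

We now introduce the worst-case constant. Let
\[
I(s)=\int_0^s\e^{s^2-u^2}du,\qquad J(s)=\int_s^\infty\e^{R(s^2-u^2)}du=\int_0^\infty\e^{-R(2su+u^2)}du,
\]
\begin{equation}\label{Lambda}
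\Lambda(R)=\sup_{s\ge0}\Lambda_s,\qquad\Lambda_s=\frac{(R-1)s+I(s)+RJ(s)}{2\,\big(I(s)+R^2J(s)\big)}.
\end{equation}

\begin{lemma}\label{lem:scalar}
Let $R>1$.
\begin{description}
\item[a)] The supremum in \eqref{Lambda} is attained at some $s>0$, and $\Lambda(R)>1/2$.
\item[b)] There is a convex function $v\in C^1[0,\infty)$, with $v(0)=0$ and $v'$ positive and bounded, such that
\begin{equation}\label{hjb}
t^2-\theta tv(t)+\tfrac12\theta^2v'(t)\le\Lambda(R)+\frac1{8R^2}\qquad\text{for all }t\ge0,\ \theta\in[1/R,1].
\end{equation}
\item[c)] The expansion \eqref{asym} holds.
\end{description}
\end{lemma}
\begin{proof}
We use $I'=2sI+1$, $I''\ge0$, $J'=2RsJ-1<0$, and the following consequences of the second expression for $J$:
\begin{equation}\label{Jb}
1-\frac1{2Rs^2}\le2RsJ(s)<1,\qquad0<J''(s)\le\frac1{Rs^3}.
\end{equation}

a) The difference
\begin{equation}\label{diff}
\Lambda_s-\frac12=\frac{(R-1)(s-RJ(s))}{2\,(I(s)+R^2J(s))}
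\end{equation}
is negative at $s=0$, positive for $s\ge1$, and tends to zero as $s\to\infty$.

b) Write $\Lambda=\Lambda(R)$, let $s$ be a maximizer, and put $Q_\theta[v](t)=t^2-\Lambda-\theta tv(t)+\frac12\theta^2v'(t)$. The functions
\[
v_1(t)=t+(2\Lambda-1)I(t),\qquad v_2(t)=Rt-R(2R\Lambda-1)J(t)
\]
satisfy $Q_1[v_1]=0$ and $Q_{1/R}[v_2]=0$. The first is convex and the second is concave. Their difference $v_1-v_2=2(I+R^2J)(\Lambda-\Lambda_t)$ is nonnegative and vanishes at $s$. Hence they have a common tangent at $s$, with slope $c=v_2'(s)\ge R$.

Let $v$ equal $v_1$ on $[0,s]$ and this tangent on $[s,\infty)$. Since $v'>0$, the expression $Q_\theta[v]$ is convex in $\theta$, and it suffices to consider $\theta\in\{1/R,1\}$.

On $[0,s]$ we have $Q_1[v]=0$. There $v\ge v_2$ and $v'\le c\le v_2'$, so also $Q_{1/R}[v]\le Q_{1/R}[v_2]=0$.

At $t=s$, the quadratic polynomial $\theta\mapsto Q_\theta[v](s)$ has the roots $1$ and $1/R$. Therefore $s^2-\Lambda=c/(2R)\ge1/2$, and $s^4\ge(\Lambda+1/2)^2\ge2\Lambda$.

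On $[s,\infty)$ the function $Q_1[v]-Q_{1/R}[v]=(1-\frac1R)\big(\frac c2(1+\frac1R)-tv(t)\big)$ decreases from the value $0$, so only $Q_{1/R}[v]$ has to be bounded. The function $z=v-v_2$ satisfies $z(s)=z'(s)=0$ and $0\le z''\le B:=2R\Lambda/s^3$, by \eqref{Jb}. Integrating $z'z''\le Bz'$ gives $(z')^2\le2Bz$. Consequently,
\[
Q_{1/R}[v]=-\frac{tz}R+\frac{z'}{2R^2}\le-\frac{s(z')^2}{2BR}+\frac{z'}{2R^2}\le\frac B{8R^3s}=\frac\Lambda{4R^2s^4}\le\frac1{8R^2}.
\]

c) For $s\le1$, equation \eqref{diff} gives $\Lambda_s\le\frac12+1/(2RJ(1))=O(1)$. Uniformly for $s\ge1$, \eqref{Jb} and \eqref{diff} give
\[
\Lambda_s-\frac12=\big(1+O(1/R)\big)\,\frac{s^2-1/2}{1+y},\qquad y=\frac{2sI(s)}R=\frac{\sqrt\pi\,\operatorname{erf}(s)\,s\,\e^{s^2}}R.
\]
Write $s^2=T+u$ with $T=\ln R-\frac32\ln\ln R-\frac12\ln\pi$. Uniformly for $u\in[-2,1]$ we have $y=(1+o(1))\e^u/\ln R$. On this interval the fraction equals $T-\frac12+u-\e^u+o(1)$, and its maximum is $T-\frac32+o(1)$. For $u<-2$ the fraction is below $T-\frac52$. For $u\ge1$ and large $R$ it is decreasing, because $dy/du\ge y$ and $(s^2-\frac32)y>1$. Hence $\Lambda(R)=T-1+o(1)$.
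\end{proof}

Our main result asks only that the Hessian vary little over the distance $h$.

\begin{theorem}\label{th:upper}
For every $\epsilon>0$ there is $\tau_0>0$, depending only on $\epsilon$, $n-m$, $r$ and $R$, with the following property. Suppose that Assumptions \ref{A1}--\ref{A3} hold, $f\in C^2$, $\alpha\delta_uL\le\tau_0$, and
\begin{equation}\label{osc}
\|\nabla^2f(x)-\nabla^2f(x')\|\le\tau_0L\qquad\text{for all }x,x'\in S\text{ with }\|x-x'\|\le\sqrt{\alpha\delta_u\nu/L}.
\end{equation}
Then every run satisfies
\[
\Phi\le\Lambda(R)+\frac1{8R^2}+\epsilon.
\]
In particular, if $\nabla^2f$ is uniformly continuous on $S$, this bound holds for all sufficiently small $\alpha$, uniformly in $x_0$, the partitions and the step-size rule.
\end{theorem}
\begin{proof}
Condition \eqref{osc} implies $\omega(\nabla^2F,1)\le\tau_0$. If the claim fails, there is a sequence of runs as in Lemma \ref{lem:limit} with $\Phi_j>\Lambda(R)+1/(8R^2)+\epsilon$. By item c) of that lemma, we reach a contradiction once we prove that $\E'[\|\gamma\|^2]\le\Lambda(R)+1/(8R^2)$ almost surely.

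Fix $(H,\beta)$ for which items a) and b) hold, and let $\mathcal X$ be the range of $\Pi$. Then $\gamma\in\mathcal X$, and we may assume $\mathcal X\ne\{0\}$. The restriction of $H$ to $\mathcal X$ has its eigenvalues in $(0,1]$; let $H^{-1}$ be its inverse. Put
\[
y=H^{-1}\gamma,\qquad t=(y^THy)^{1/2}.
\]
Then $t\ge\|\gamma\|$ and $\E'[t^2]<\infty$. For $W\in C^2(\mathcal X)$ with bounded Hessian, \eqref{stat} with $\psi=W(H^{-1}\Pi\,\cdot)$ reads
\begin{equation}\label{statW}
\E'[\theta\,y^TH\nabla W(y)]=\tfrac12\E'[\theta^2\tr(\nabla^2W(y)\,\Pi\Sigma\Pi)].
\end{equation}

For $s\ge0$, let $W_s$ be half the squared Euclidean distance to the ellipsoid $\{u\in\mathcal X\mid u^THu\le s^2\}$, and let $\pi_s$ be the projection onto it. The function $W_s$ is convex, and its gradient $\nabla W_s(y)=y-\pi_s(y)$ is $1$-Lipschitz. The Cauchy-Schwarz inequality gives $y^TH\pi_s(y)\le ts$, hence
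\[
y^TH\nabla W_s(y)\ge t\max\{t-s,0\}.
\]
Apply \eqref{statW} to mollifications of $W_s$ with radius tending to zero. Their gradients converge uniformly to $\nabla W_s$. Their Hessians have eigenvalues in $[0,1]$ and eventually vanish at each $y$ with $t<s$. Since $\tr\Sigma\le1$, we obtain
\[
\E'[\theta t\max\{t-s,0\}]\le\tfrac12\E'[\theta^2\mathbf 1_{\{t\ge s\}}]\qquad\text{for all }s\ge0.
\]

Take $v$ from Lemma \ref{lem:scalar}, and integrate over $s$ against the finite positive measure that gives mass $v'(u)$ to $[0,u]$. The result is $\E'[\theta tv(t)]\le\frac12\E'[\theta^2v'(t)]$. Taking $\E'$ in \eqref{hjb} now gives $\E'[\|\gamma\|^2]\le\E'[t^2]\le\Lambda(R)+1/(8R^2)$.
\end{proof}

The constant $\Lambda(R)$ is already needed for a scalar quadratic. The worst rule takes long steps until the noise has carried the iterate far from the solution, and then returns with short steps.

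\begin{theorem}\label{th:lower}
Let $n=N=r=2$, $S=\{x\mid[x]_2=0\}$ and $f_{1,2}(x)=\frac L2[x]_1^2\pm\sqrt\nu\,[x]_1$. For every $\epsilon>0$ there is a continuous function $\vartheta:\R\to[1/R,1]$ such that the rule $\theta_k=\vartheta(w_k)$ gives $\lim_{\alpha\to0}\Phi\ge\Lambda(R)-\epsilon$.
\end{theorem}
\begin{proof}
Here $F(w)=w^2/2$ and $\xi_k=\pm1$. Fix a continuous $\vartheta$ and apply Lemma \ref{lem:limit} to any sequence $\alpha_j\to0$. In the limit, $H=\Sigma=1$ and $\theta=\vartheta(\gamma)$.

Let $q$ be the law of $\gamma$ multiplied by $\vartheta^2$. By \eqref{stat}, the distribution $q'+2\gamma q/\vartheta$ is a constant $c$. Hence $q$ is a $C^1$ function and $(\e^\Theta q)'=c\,\e^\Theta$, where $\Theta(\gamma)=\int_0^\gamma2u/\vartheta(u)\,du\ge0$. Since $q\ge0$ on all of $\R$, we must have $c=0$. Thus $\gamma$ has density proportional to $\vartheta^{-2}\e^{-\Theta}$, whatever the subsequence. By Lemma \ref{lem:limit} c), $\Phi$ converges to the second moment of this density as $\alpha\to0$.

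Let $s$ be a maximizer in \eqref{Lambda}, and let $\vartheta$ tend pointwise to the function equal to $1$ on $[-s,s]$ and to $1/R$ elsewhere. Then $\e^{s^2}\vartheta^{-2}\e^{-\Theta}$ tends to $\e^{s^2-\gamma^2}$ on $[-s,s]$ and to $R^2\e^{R(s^2-\gamma^2)}$ elsewhere, and it is dominated by $R^2\e^{s^2-\gamma^2}$. Integration by parts gives
\[
\int_0^su^2\e^{s^2-u^2}du=\frac{I(s)-s}2,\qquad R^2\int_s^\infty u^2\e^{R(s^2-u^2)}du=\frac{R(s+J(s))}2.
\]
So the second moment tends to $\Lambda_s=\Lambda(R)$.
\end{proof}

For the safeguards $\delta_\ell=10^{-3}$ and $\delta_u=10^2$ of \cite{KMY}, the maximum in \eqref{Lambda} is reached near $s^2=8$ and is approximately $7.0$. The bounds of Theorems \ref{th:upper} and \ref{th:lower} then differ by $1.25\cdot10^{-11}$.

\section{The Barzilai-Borwein Strategy}\label{sec:bb}
The rule of Theorem \ref{th:lower} reacts to gradients of size $\sqrt\alpha$. On a fixed problem the quotient \eqref{S1} usually cannot detect them, because the direction of $d_l$ is determined by the noise. In that case even the logarithm is absent.

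\begin{theorem}\label{th:bb}
Suppose that Assumptions \ref{A1}--\ref{A3} hold and that each $f^{(i)}$ has a bounded and uniformly continuous Hessian. Suppose also that, for some $c_0>0$, we have $\|Z^T\nabla f^{(i)}(x)\|\ge c_0$ for all $i$ and all $x$ in $S_0=\{x\in S\mid\|d(x)\|\le c_0\}$. Then \textup{\textbf{S1}} satisfies $\limsup_{\alpha\to0}\Phi\le1/2$, for every $R$ and $C$.
\end{theorem}
\begin{proof}
For $x\in S_0$, let $u_i(x)$ be the unit vector along $ZZ^T\nabla f^{(i)}(x)$, and put
\[
\vartheta_i(x)=\frac1{\delta_u}\,\pi_\delta\!\left(\frac1{|u_i(x)^T\nabla^2f^{(i)}(x)u_i(x)|}\right),\qquad\text{with }1/0=\infty.
\]
The maps $u_i$ and $c\mapsto\pi_\delta(1/|c|)$ are Lipschitz, so $\vartheta_i$ is uniformly continuous. A bounded uniformly continuous real function on a subset of a metric space has a uniformly continuous extension with the same bounds \cite{McShane}. Let $\bar\vartheta:S\to[1/R,1]$ be such an extension of $\frac1r\sum_i\vartheta_i$.

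Take any sequence $\alpha_j\to0$, and put $\beta_j(w)=\bar\vartheta(Db+h_jZw)$. Choose $k_j>C$ such that, in the $j$-th run, $\rho_l\le\tau_j$ for $l\ge k_j-C-1$. Apply Lemma \ref{lem:limit} with $K_j/k_j\to\infty$. We claim that
\begin{equation}\label{blind}
\E[\theta\mid\gamma,H,\beta]=\beta.
\end{equation}

Let $\Psi(\gamma,H,\beta)$ be continuous and vanish for $\|\gamma\|\ge M$, and write $\Psi_k=\Psi(G_k,\nabla^2F_j(w_k),\beta_j(w_k))$. Let $k\ge k_j$ and $k'=k-C-1$. All error terms below are uniform in $k$ and in the sample path as $j\to\infty$. By \eqref{rec},
\[
\|G_l-G_{k'}\|\le\|w_l-w_{k'}\|=O(\sqrt{\tau_j})\,(1+\|G_{k'}\|),\qquad k'\le l\le k,
\]
and therefore $\Psi_k=\Psi_{k'}+o(1)$.

Suppose that $\|G_{k'}\|\le M$, and let $\bar x=\pi_S(x_{k'})$ and $l=l(k)$. Then $\|d(\bar x)\|\le Lh_jM$, so $\bar x\in S_0$ for large $j$. Both $x_l$ and $x_{l+1}$ are within $o(1)$ of $\bar x$. The component of $d_l$ orthogonal to $\ker A$ has norm at most $2h_j\tau_j=o(\alpha_j)$. Hence
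\[
d_l=-\Delta_l\big(ZZ^T\nabla f^{(i_l)}(\bar x)+o(1)\big),\qquad z_l=\big(\nabla^2f^{(i_l)}(\bar x)+o(1)\big)d_l,
\]
and $\theta_k=\vartheta_{i_l}(\bar x)+o(1)$. Since $l\ge k'$, the index $i_l$ is uniform given $\F_{k'}$. Thus $\E[\theta_k\mid\F_{k'}]=\beta_j(w_{k'})+o(1)$ on the event $\|G_{k'}\|\le M$.

It follows that $\E[(\theta_k-\beta_j(w_k))\Psi_k]=o(1)$. Averaging over $k$ and passing to the limit proves \eqref{blind}. By \eqref{blind} and Lemma \ref{lem:limit} b),
\[
\beta\,\E'[\|\gamma\|^2]=\E'[\theta\|\gamma\|^2]\le\tfrac12\E'[\theta^2]\le\tfrac12\E'[\theta]=\tfrac12\beta.
\]
By Lemma \ref{lem:limit} c), every sequence $\alpha_j\to0$ has a subsequence along which $\Phi_j$ converges to a limit at most $1/2$.
\end{proof}

We finally show that, when $\alpha$ is fixed first, the linear bound of \cite{KMY} has the right order, even for \textbf{S1}. The objective consists of a long rising staircase followed by one steep descent. Alternating step-sizes turn the noise into an upward drift on the staircase. The height gained is then lost on the descent, with the shortest steps.

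\begin{theorem}\label{th:ratchet}
Let $R\ge2$. There is $\epsilon_0=\epsilon_0(R)>0$ with the following property. Let $\nu>0$, $C\ge1$ and $0<L\delta_u\le\epsilon_0/2$. For every sufficiently small $\alpha$ there is a problem with $n=N=r=2$ and $m=1$, satisfying all the hypotheses of Theorem \ref{th:bb}, on which \textup{\textbf{S1}} with exact projections and any feasible $x_0$ has
\[
\Phi\ge R/2000.
\]
If the step-size rule may be chosen freely, no restriction on $L\delta_u$ is needed.
\end{theorem}
\begin{proof}
\emph{The profile.} We construct a target derivative $\Gamma$, a target reciprocal step $q$ and a weight $u$. Let $\kappa=1/50$ and let $M$ be a large integer. On the staircase $0\le w\le2\pi M$, put
\[
q=1+\max\{-\sin w,0\},\qquad u=\e^{-\cos w},\qquad\Gamma=\frac{\sin w}{2q}-\kappa q\,\e^{\cos w}.
\]
Let $a_0=\int_0^{2\pi}\e^{\pm\cos w}dw=2\pi\sum_{i\ge0}4^{-i}(i!)^{-2}<8$. Since $\int_0^\pi(1+\sin w)^{-1}dw=2$, the height of one stair is
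\[
a=\int_0^{2\pi}\Gamma=\frac{4-\pi}2-\kappa\,(a_0+\e-\e^{-1})>0.22.
\]
Define $Y>0$ by $2\kappa\e Y+Y^2/2=Ma$. On the descent $w=2\pi M+y$, $0\le y\le2Y$, put
\[
\Gamma=-\kappa\e-\tfrac12\min\{y,2Y-y\},\qquad u=\e^{-1},\qquad q=\min\Big\{R,\frac{|\Gamma|}{\kappa\e}\Big\}.
\]
Extend the three functions with period $T=2\pi M+2Y$. Then $\Gamma$ has mean zero and Lipschitz constant at most $\frac12+3\kappa\e<0.7$. The function $q$ is continuous with values in $[1,R]$, and $u\in C^1$. Substitution gives
\begin{equation}\label{tu}
-\frac{\Gamma u}q+\frac{u'}{2q^2}\ge\kappa,
\end{equation}
with equality on the staircase.

\emph{A periodic test function.} Let $v$ be the convolution of $\max\{|\Gamma|-R-10,0\}$ with a smooth probability density supported in $[-1,1]$. Then $0\le v\le|\Gamma|$ and $|v'|\le1$. On the support of $v$ we have $|\Gamma|\ge R+9$, so this support lies in the descents and $q=R$ on it. Hence, everywhere,
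\begin{equation}\label{tv}
-\frac{\Gamma v}q+\frac{v'}{2q^2}\le\frac{1.01\,\Gamma^2}R.
\end{equation}
As $M\to\infty$ we have $Y=O(\sqrt M)$, $\int_0^Tv=Ma-O(Y)$ and $\int_0^Tu=Ma_0+O(Y)$. Thus $\lambda=\int_0^Tv\big/\int_0^Tu$ tends to $a/a_0$, and we can fix $M=M(R)$ such that $\kappa\lambda>5.5\cdot10^{-4}$.

Let $W'=v-\lambda u$. The function $W$ is periodic and of class $C^2$. By \eqref{tu}, \eqref{tv} and compactness, there is $\epsilon_0\in(0,1/2)$ such that, for all $w$,
\begin{equation}\label{robust}
-\theta GW'(w)+\tfrac12\theta^2\Sigma W''(w)\le\frac{1.01\,G^2}R-5.4\cdot10^{-4}
\end{equation}
whenever $|G-\Gamma(w)|$, $|1/\theta-q(w)|$ and $|\Sigma-1|$ are at most $\epsilon_0$. By mollifying $\Gamma$ and integrating, we obtain a periodic $F\in C^\infty$ with $|F'-\Gamma|\le\epsilon_0$ and $|F''|\le0.7$.

Suppose that a feasible run has this $F$ as its rescaled objective, and that
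\begin{equation}\label{need}
|1/\theta_k-q(w_k)|\le\epsilon_0,\qquad1-\epsilon_0\le\Sigma_k\le1\qquad\text{for all }k>C.
\end{equation}
The functions $W$ and $F'$ are bounded and $W''$ is bounded and uniformly continuous. Hence \eqref{ito}, with $\rho_k=0$, gives $\limsup_K|\langle\LL_kW\rangle_K|\le10^{-5}$ for all small $\tau$. Then \eqref{robust} yields $1.01\,\Phi/R\ge5.3\cdot10^{-4}$, and so $\Phi\ge R/2000$.

\emph{The finite sum.} It remains to enforce \eqref{need}. Let $S=\{x\mid[x]_2=0\}$, $w=[x]_1/h$ and $f(x)=Lh^2F(w)$. Assumption \ref{A1} holds. If the rule is free, take $f_{1,2}=f\pm\sqrt\nu\,[x]_1$ and $\theta_k=1/q(w_k)$.

For \textbf{S1}, we place $q$ in the curvature of the two components. Define a continuous function $\varsigma$ by $\varsigma=-\cos w$ on $[0,\pi]$, $\varsigma=1$ on $[\pi,T]$, and $\varsigma(w+T)=-\varsigma(w)$. Since $q=1$ on $[0,\pi]$, we have $\max\{1,|\varsigma q|\}=q$ everywhere. Let $P''=\varsigma q/(L\delta_u)$ with $P(0)=P'(0)=0$. Then $P'$ is $2T$-periodic, hence bounded. With $\sigma=(1-\epsilon_0/2)^{1/2}$, set
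\[
f_{1,2}(x)=f(x)\pm\big(Lh^2P(w)+\sigma\sqrt\nu\,[x]_1\big).
\]
The first two derivatives of these components with respect to $[x]_1$ are
\[
\sqrt\nu\,\big(\pm\sigma+\sqrt\tau\,(F'\pm P')\big)\qquad\text{and}\qquad\frac{L\delta_uF''\pm\varsigma q}{\delta_u}.
\]
In particular, $\xi_k=\pm(\sigma+\sqrt\tau P'(w_k))$. For small $\tau$ we get $1-\epsilon_0\le\Sigma_k\le1$, all the hypotheses of Theorem \ref{th:bb} hold, and $0<|w_{k+1}-w_k|=O(\sqrt\tau)$.

For $k>C$ and $l=l(k)$, rule \eqref{S1} produces $1/\theta_k$ as follows: average $L\delta_uF''\pm\varsigma q$ over the segment between $w_l$ and $w_{l+1}$, take the absolute value, and clip it to $[1,R]$. This segment is within $O(\sqrt\tau)$ of $w_k$, and $\varsigma q$ is uniformly continuous. Therefore $|1/\theta_k-q(w_k)|\le L\delta_u+o(1)\le\epsilon_0$ for small $\tau$, which proves \eqref{need}.
\end{proof}

\begin{corollary}
Let $R\ge2$. There is a single $C^\infty$ problem satisfying Assumptions \ref{A1} and \ref{A3}, and a sequence of runs on it with $\alpha_j\to0$, such that $\Phi_j\ge R/2000$ for all $j$. Hence uniform continuity of the Hessian cannot be omitted from the last assertion of Theorem \ref{th:upper}.
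\end{corollary}
\begin{proof}
Take $F$ and $q$ from the previous proof and a decreasing sequence $\alpha_j\to0$. Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ near $0$ and supported in $(-\frac12,\frac12)$. On $\R^3$, with $S=\{x\mid[x]_3=0\}$, put
\[
f(x)=L\sum_{j\ge1}h_j^2\,F([x]_1/h_j)\,\chi([x]_2-j),\qquad f_{1,2}=f\pm\sqrt\nu\,[x]_1.
\]
Then $f$ is bounded and $\|\nabla^2f\|\le L(0.7+O(h_1))\le L$ if $\alpha_1$ is small. With exact projections, a run with scale $\alpha_j$ that starts at $(0,j,0)$ stays on the line $[x]_2=j$, $[x]_3=0$. With $\theta_k=1/q([x_k]_1/h_j)$, it coincides with the free-rule run of Theorem \ref{th:ratchet}.
\end{proof}

\section{Related Work}\label{sec:related}
The bound $\Phi\le4R$ of \cite{KMY} extends the classical nonconvex estimate for a constant step-size, see \cite{BCN}. The closest other results concern the bandwidth-based step-sizes of Wang and Yuan \cite{WY} for strongly convex problems, and of Wang and Johansson \cite{WJ} for nonconvex ones. Their bands shrink with the iteration count. Their bounds for averaged or randomly selected iterates contain the square of the upper band constant divided by the lower one, which is the same linear dependence on $R$. Drori and Shamir \cite{DS} prove finite-horizon lower bounds for the stochastic gradient method in terms of the target accuracy. We are not aware of an earlier nonconvex bound on \eqref{floor} that is sublinear in $R$, or of a matching lower bound for a Barzilai-Borwein rule.

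For a constant step-size, the stationary law near a nondegenerate minimizer has been studied in \cite{Pflug,DDB}. Azizian et al.\ \cite{AIMM} describe the long-run law on nonconvex problems at the scale of large deviations. In those works the step-size does not react to the iterates. Lemma \ref{lem:limit} allows such feedback, and it requires neither a stationary law nor any structure of the critical set.

Several tools are borrowed. Passing to the limit in occupation measures with slow variables frozen is the averaging method of Kurtz \cite{Kurtz}. Inequality \eqref{hjb} is a verification inequality in the sense of ergodic control \cite{ABG}. Measuring the distance to a sublevel set, rather than to the minimizer, is akin to the change of comparison point in the last-iterate analysis of Shamir and Zhang \cite{SZ}. The upward drift in Theorem \ref{th:ratchet} is the ratchet effect of B\"uttiker \cite{But} and Landauer \cite{Lan}, with the step-size in the role of the temperature.

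\section{Conclusions}\label{sec:con}
On a fixed problem with a uniformly continuous Hessian, an arbitrary safeguarded step-size raises the worst-case small-step noise floor from $1/2$ to essentially $\Lambda(R)\sim\ln R$. Up to $1/(8R^2)$, no nonconvex problem in any dimension is worse than a scalar quadratic. Under the assumptions of \cite{KMY} alone, the linear dependence on $R$ cannot be removed, even for the Barzilai-Borwein strategy.

Two points remain open. We do not know whether the term $1/(8R^2)$ can be dropped. Moreover, the threshold $\tau_0$ comes from a compactness argument, so it is not explicit and may depend on the dimension.

\end{document}
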